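# Gumbel-Max Beyond KL: Which Regularized Policies Are Random Utility Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A KL-regularized policy can be sampled by adding Gumbel shocks to the rewards and taking the best action. We ask whether any other separable regularizer has such a representation for action sets of every size. We write the policy as a single-index model and treat its link as unknown. For the unweighted regularizers of online learning and decision theory, we prove that Shannon entropy is the only one, even if arbitrary random rankings are allowed. For $f$-divergences from a reference policy, the answer is different. We construct non-KL divergences whose policies are exactly reward-plus-shock maximizers for every reference policy. We also prove that, for any such divergence, $f'(t)$ departs from a logarithm by more than order $t^{-1}$ and at most order $t^{-1/2}$. Our examples attain every exponent in between.

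## 1 Introduction

There are two standard ways to randomize a reward-maximizing choice. One subtracts a convex penalty from expected reward, as in divergence-regularized alignment, follow-the-regularized-leader, and additive perturbed utility. The other adds random shocks to the rewards, as in follow-the-perturbed-leader and discrete choice. The two coincide for the KL penalty and Gumbel shocks.

Every sufficiently regular shock distribution corresponds to some penalty (Hofbauer and Sandholm, 2002). The converse problem is to decide which of the penalties in common use, those separable across actions, come from shocks. With four or more actions, Hofbauer and Sandholm excluded the logarithmic barrier, and Kim and Tewari (2019) excluded Tsallis entropy. Fudenberg, Iijima and Strzalecki (2015) showed that neither additive perturbed utility nor random utility contains the other. To our knowledge, it has remained open whether anything besides KL lies in both classes for all numbers of actions.

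Our viewpoint comes from Kallus (2025), who studies preference learning. He inverts an $f$-divergence-optimal policy to obtain a single-index model, leaves the link unrestricted, and uses additivity of the index to force Cauchy's functional equation. We apply this viewpoint to the policy's own link, $(f')^{-1}$. A random utility representation forces this link to satisfy Cauchy's equation, up to an error determined by how often an action can be replicated. Unit weights allow unlimited replication, so the error vanishes. A reference policy has total mass one, so some error remains, and it leaves room for new examples.

#### Summary of contributions

- **Non-KL divergences with exact shocks.** We give explicit divergences and shocks that work for every reference policy on every finite action set.
- **Sharp limits on such divergences.** We bound their departure from KL on both sides, with optimal exponents.
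- **Uniqueness for unit weights.** Logit is the only additive perturbed utility model that is a random utility model for all numbers of actions.
- **A fixed number of actions.** With $K\ge4$ actions and arbitrary weights, $tf''(t)$ can vary by a factor of at most $(K-1)/(K-3)$, and this constant is optimal. With iid shocks, four actions already force the Gumbel law.

#### Roadmap

*Section 2* gives the model and the main inequality. *Sections 3 and 4* treat reference policies, and *Section 5* treats unit weights. *Section 6* fixes the number of actions. *Section 7* discusses earlier work, and *Section 8* states what remains open. Proofs are in Appendix A.

## 2 Regularized Choice as a Single-Index Model

### 2.1 The regularized policy

Throughout, $f$ is strictly convex and continuously differentiable on $(0,\infty)$, with $f'(0^+)=-\infty$. We call $f$ *smooth* if it is also infinitely differentiable with $f''>0$. The *link* $\psi=(f')^{-1}$ is an increasing bijection from $(-\infty,f'(\infty))$ onto $(0,\infty)$.

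An action is a pair $(q_i,r_i)$ of a positive weight and a real reward. The regularized policy is
$$
\pi(r;q)=\operatorname*{argmax}_{p\in\Delta_K}\ \sum_{i=1}^K p_ir_i-\sum_{i=1}^Kq_if(p_i/q_i),
$$
where any temperature is absorbed into $f$. If $q$ is a probability vector, the penalty is the $f$-divergence from the reference policy $q$. If every $q_i=1$, it is the usual symmetric separable regularizer.

The first-order conditions give the known closed form (see Wang et al., 2023)
$$
\pi_i=q_i\,\psi(r_i-\lambda),\qquad \sum_iq_i\,\psi(r_i-\lambda)=1. \tag{1}
$$
Thus all competitors affect action $i$ through the single number $\lambda$.

A *menu* $\mathcal M$ is a nonempty subcollection of actions. We define $\pi_i(\mathcal M)$ by (1), summing over $\mathcal M$ only. This is the limit of $\pi_i$ as all rewards outside $\mathcal M$ tend to $-\infty$.

### 2.2 Two notions of random utility

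**Definition 1.** The pair $(f,q)$ is an *additive random utility model* (ARUM) if there is a random vector $\varepsilon\in\mathbb R^K$ such that, for all $r$ and $i$,
$$
\pi_i(r;q)=\mathbb P(r_i+\varepsilon_i>r_j+\varepsilon_j\text{ for all }j\ne i).
$$
The shocks may be dependent. Their law may depend on $q$ but not on $r$.

**Definition 2.** The pair $(f,q)$ is a *random utility model* (RUM) if, for each $r$, there is a random strict ranking of the actions under which $i$ comes first in $\mathcal M$ with probability $\pi_i(\mathcal M)$, for every menu $\mathcal M$ and $i\in\mathcal M$.

Every ARUM is a RUM: rank by $r_i+\varepsilon_i$, and send the rewards outside a menu to $-\infty$. Our construction has the stronger property. The restrictions in Sections 4 and 5 assume only the weaker one.

### 2.3 Comparing pairs of blocks

Write $+$ for the disjoint union of collections of actions, and $NB$ for $N$ copies of $B$.

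**Lemma 1 (Interchangeable blocks).** *Let $O,E,B,C$ be finite collections. Suppose that the menus $O+B+B$, $O+B+C$ and $O+C+C$ have the same $\lambda$, and that $O+E+NB+NC$ has a random ranking as in Definition 2. Then, for every $o\in O$,*
$$
|\pi_o(O+E+B)-\pi_o(O+E+C)|\le\sqrt{2/N}.
$$

The first hypothesis is easy to arrange because (1) is additive over actions. The extra actions $E$ then move $\lambda$. So two blocks with equal probability at one value of $\lambda$ must have nearly equal probability at other values. This is an approximate Cauchy equation for $\psi$.

## 3 Sampling Non-KL Policies by Tilting the Gumbel Shocks

Fix $\alpha\in(1,2)$, so that $\Gamma(-\alpha)>0$, and define
$$
\psi_\alpha(u)=\frac1{\Gamma(-\alpha)}\int_{e^{-u}}^\infty x^{-1-\alpha}e^{-x}\,dx,
\qquad f_\alpha(t)=\int_1^t\psi_\alpha^{-1}(s)\,ds .
$$
The function $f_\alpha$ is smooth and meets our standing conditions.

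Let $X$ be the centered $\alpha$-stable Lévy process with jump measure $\nu(dx)=x^{-1-\alpha}dx/\Gamma(-\alpha)$ on $(0,\infty)$. Thus $\mathbb Ee^{-\eta X_t}=e^{t\eta^\alpha}$ for $\eta\ge0$. Given a reference policy $q$, label the jumps independently with actions drawn from $q$. Let $J_i(t)$ be the largest jump with label $i$ up to time $t$, and write $x^-=\max(-x,0)$.

**Theorem 1 (Exact shocks for a non-KL divergence).** *For every $\alpha\in(1,2)$, every $K$, and every positive probability vector $q$, the pair $(f_\alpha,q)$ is an ARUM. The shocks are $\varepsilon_i=\log J_i(1)$ under the probability measure*
$$
d\mathbb Q=\frac{(X_1^-)^\alpha}{\Gamma(\alpha)}\,d\mathbb P .
$$

Under $\mathbb P$, the same shocks are independent Gumbel variables, and they generate the KL policy $\pi_i\propto q_ie^{\alpha r_i}$. A single change of measure, involving neither $r$ nor $q$, therefore changes the divergence.

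## 4 How Far from KL Can the Divergence Be?

KL corresponds to $f'(t)=\beta\log t+c_0$. Every other example must approach this form at a restricted speed.

**Theorem 2 (Admissible departures from KL).** *Suppose $(f,q)$ is a RUM for every positive probability vector $q$ of every length. Then there are $\beta>0$ and $c_0\in\mathbb R$ with*
$$
f'(t)=\beta\log t+c_0+d(t),
$$
*where either $d\equiv0$, or $d$ is positive and nonincreasing and satisfies*
$$
t\,d(t)\to\infty\qquad\text{and}\qquad d(t)=O(t^{-1/2})\qquad\text{as }t\to\infty .
$$
*For every $\gamma\in(1/2,1)$, the divergence $f_{1/\gamma}$ has $d(t)\asymp t^{-\gamma}$.*

**Remark 1 (Familiar divergences).** Reverse KL, squared Hellinger and Jensen–Shannon are excluded because $f'$ is bounded above. Jeffreys divergence is excluded because $d(t)=-1/t$. The divergence $\mathrm{KL}(p\|q)+\mathrm{KL}(\frac{p+q}2\|q)$ has $d$ of the permitted sign, but it is excluded because $d(t)\asymp1/t$.

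## 5 Uniqueness of Entropy for Unit Weights

With unit weights, only the values of $f$ on $[0,1]$ matter, and Lemma 1 applies with $N$ arbitrarily large.

**Theorem 3 (Only entropy works for all $K$).** *The following are equivalent.*

1. *$(f,\mathbf 1_K)$ is a RUM for every $K$.*
2. *$(f,\mathbf 1_K)$ is an ARUM for every $K$.*
3. *$f'(t)=\beta\log t+c_0$ on $(0,1)$ for some $\beta>0$ and $c_0\in\mathbb R$.*

This is consistent with Theorem 1. A uniform reference policy gives the penalty $K^{-1}\sum_if_\alpha(Kp_i)$, whose summand changes with $K$.

## 6 Extensions to a Fixed Number of Actions

### 6.1 Arbitrary weights

The function $tf''(t)$ acts as a local temperature, and it is constant exactly for KL. We determine how much it can vary.

**Theorem 4 (Sharp bound for $K$ actions).** *Let $K\ge4$. If $f$ is smooth and $(f,q)$ is an ARUM for every $q\in(0,\infty)^K$, then*
$$
\frac{\sup_{t>0}tf''(t)}{\inf_{t>0}tf''(t)}\le\frac{K-1}{K-3}.
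$$
*Every ratio $c\in[1,\frac{K-1}{K-3})$ is attained by some such $f$.*

### 6.2 Independent shocks

McFadden (1974) and Yellott (1977) characterized the Gumbel law by assuming an exponential link. With four actions, the link can be left unknown.

**Theorem 5 (Iid shocks).** *Let $f$ be smooth and let $K\ge4$ actions have equal weights. If $(f,q)$ is an ARUM with iid shocks, then the shocks are Gumbel and the policy is a softmax.*

### 6.3 Three actions

The exclusions of Hofbauer and Sandholm (2002) and Kim and Tewari (2019) need four actions. Up to scale, their regularizers have $\psi(u)=(-u)^{-\kappa}$ with $\kappa\ge1$.

**Proposition 1.** *For these links and $K=3$, the pair $(f,\mathbf 1_3)$ is an ARUM, but not one with iid shocks.*

## 7 Related Literature

**Regularization and perturbation.** The closest results are those of Hofbauer and Sandholm (2002), Fudenberg et al. (2015) and Kim and Tewari (2019), described in the introduction. Abernethy, Lee and Tewari (2016) and Feng, Li and Wang (2017) also compare the two model classes, including their equivalence for two actions. Separable penalties do arise if the coupling of the shocks may depend on the rewards (Natarajan, Song and Teo, 2009; Li, Kuhn and Taşkesen, 2024), which Definition 1 forbids. The Williams–Daly–Zachary conditions (McFadden, 1981) and the inequalities of Block and Marschak (1960) test a given choice rule, and we use both.

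**Unknown links.** The single-index viewpoint and the use of Cauchy's equation follow Kallus (2025). His unknown link describes preference noise, and he does not ask whether the policy is itself a random utility model. Replication of alternatives goes back at least to Yellott (1977). The second-moment step is standard for finite exchangeable sequences (see Diaconis and Freedman, 1980).

**Stable processes.** Maddison, Tarlow and Minka (2014) develop the point-process view of Gumbel-max sampling. Polynomial tilting of stable laws is familiar from Pitman and Yor (1997), and Bertoin (2011) studies the largest jump of a stable process before first passage. We have not seen these tools used to represent a regularized policy.

## 8 Conclusion

Entropy is the only unweighted separable regularizer in our class that is a random utility model for all numbers of actions. KL is not the only $f$-divergence with this property, and we have found the optimal exponents bounding the departure of the others.

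Three questions remain open. We do not list every divergence satisfying the hypothesis of Theorem 2. We do not know whether $d(t)\asymp t^{-1/2}$ is attainable. For general $f$, we have not classified iid shocks on exactly three actions.

## References

- Abernethy, J., Lee, C., Tewari, A. (2016). Perturbation techniques in online learning and optimization. In *Perturbations, Optimization, and Statistics*. MIT Press.
- Anderson, S., de Palma, A., Thisse, J.-F. (1992). *Discrete Choice Theory of Product Differentiation*. MIT Press.
- Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.
- Bertoin, J. (2011). On the maximal offspring in a critical branching process with infinite variance. *J. Appl. Probab.* 48.
- Block, H., Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*.
- Diaconis, P., Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.
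- Feng, G., Li, X., Wang, Z. (2017). On the relation between several discrete choice models. *Oper. Res.* 65.
- Fudenberg, D., Iijima, R., Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. *Econometrica* 83.
- Hofbauer, J., Sandholm, W. (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70.
- Kallus, N. (2025). Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917.
- Kim, B., Tewari, A. (2019). On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*.
- Li, M., Kuhn, D., Taşkesen, B. (2024). Optimism in the face of ambiguity principle for multi-armed bandits. Preprint.
- Maddison, C., Tarlow, D., Minka, T. (2014). A\* sampling. *NeurIPS*.
- McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*.
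- McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*.
- Natarajan, K., Song, M., Teo, C.-P. (2009). Persistency model and its applications in choice modeling. *Management Sci.* 55.
- Pitman, J., Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.
- Schilling, R., Song, R., Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
- Wang, C., Jiang, Y., Yang, C., Liu, H., Chen, Y. (2023). Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. Preprint.
- Yellott, J. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15.

## A Proofs

A function $F$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^nF^{(n)}\ge0$ for all $n\ge0$. We use the following standard facts (Schilling et al., 2012, Chapters 1 and 4). CM functions are the Laplace transforms of positive measures. Hence they are closed under products, they are log-convex, and the defining inequalities are strict unless $F$ is constant. A continuous function is CM if its forward differences satisfy $(-\Delta_h)^nF\ge0$ for all $h>0$ and $n\ge0$.

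### A.1 Proof of Lemma 1

Let $U_j$ indicate that $o$ comes first in the union of $O$ and the $j$th copy of $B$. Define $V_j$ in the same way for $C$. By hypothesis, the product of any two distinct variables among these $2N$ has the same mean, $p=q_o\psi(r_o-\lambda)$. Therefore $W=\sum_jU_j-\sum_jV_j$ satisfies
$$
\mathbb EW^2=N\,\mathbb EU_1+N\,\mathbb EV_1+\{2N(N-1)-2N^2\}p\le2N .
$$
The difference to be bounded equals $N^{-1}\mathbb E[W\,\mathbf 1\{o\text{ precedes all of }E\}]$. Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Theorem 1

Fix $r$ and $q$, and let $\lambda$ solve (1) with link $\psi_\alpha$. Set $a_i=e^{-r_i}$ and $\eta=e^\lambda$. Let $M_t=\max_iJ_i(t)/a_i$, and let $I_t$ be the almost surely unique maximizer. Then $I_1$ maximizes $r_i+\varepsilon_i$. We compute
$$
w_i=\mathbb E[(X_1^-)^\alpha;\ I_1=i].
$$

**Step 1: Equation (1) is a first-passage equation.** Call a jump with label $i$ *large* if it exceeds $a_i$. Large jumps arrive at rate $Z=\sum_iq_i\nu(a_i,\infty)$. Let $X^\circ$ be $X$ minus its large jumps. It is independent of those jumps, and $\mathbb Ee^{-sX_t^\circ}=e^{t\Psi(s)}$ with
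$$
\Psi(s)=s^\alpha+\sum_iq_i\int_{a_i}^\infty(1-e^{-sx})\,\nu(dx).
$$
A change of variable gives, for $s>0$,
$$
\Psi(s)-Z=s^\alpha\Big\{1-\sum_iq_i\psi_\alpha(r_i-\log s)\Big\}.
$$
So $\eta$ is the unique positive solution of $\Psi(s)=Z$.

The Lévy process $-X^\circ$ has no positive jumps and is not monotone. Its first passage time $\tau_y$ above $y>0$ therefore satisfies $\mathbb Ee^{-Z\tau_y}=e^{-\eta y}$ and Kendall's identity,
$$
t\,\mathbb P(\tau_y\in dt)\,dy=y\,\mathbb P(-X^\circ_t\in dy)\,dt
$$
(Bertoin, 1996, Theorem VII.1 and Corollary VII.3). The event $\{M_t\le1\}$ says that no large jump has occurred. It has probability $e^{-Zt}$, is independent of $X^\circ$, and implies $X_t=X_t^\circ$. These facts give the case $m=1$ of
$$
\int_0^\infty\mathbb P(-X_t\in dy,\ M_t\le m)\,\frac{dt}t=e^{-\eta y/m}\,\frac{dy}y,\qquad y>0. \tag{2}
$$
For general $m>0$, replace each $a_i$ by $ma_i$, which replaces $\eta$ by $\eta/m$.

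**Step 2: One integral evaluated in two ways.** Let
$$
H_i=\int_0^\infty\mathbb E[(X_t^-)^\alpha;\ I_t=i,\ 1<M_t\le e]\,\frac{dt}{t^2}.
$$
By self-similarity, $(X_t,M_t,I_t)$ has the law of $(t^{1/\alpha}X_1,t^{1/\alpha}M_1,I_1)$. Since $\int_0^\infty\mathbf 1\{1<t^{1/\alpha}M_1\le e\}\,dt/t=\alpha$, we get $H_i=\alpha w_i$.

Next apply the Mecke formula for Poisson processes to the winning jump, writing its size as $ma_i$. Inserting this jump increases $X_t$ by $ma_i$. The expectation in $H_i$ thus equals
$$
\frac{t\,q_i}{\Gamma(-\alpha)}\int_1^e(ma_i)^{-\alpha}\,
\mathbb E\big[((X_t+ma_i)^-)^\alpha;\ M_t\le m\big]\,\frac{dm}m .
$$
Integrate against $dt/t^2$, apply (2), and substitute $y=ma_iv$. As $\int_1^edm/m=1$, this gives
$$
H_i=\frac{q_i}{\Gamma(-\alpha)}\int_1^\infty(v-1)^\alpha e^{-\eta a_iv}\,\frac{dv}v .
$$

**Step 3: Completing the proof.** As a function of $b=\eta a_i$, the last integral vanishes at infinity and has derivative $-\Gamma(\alpha+1)b^{-1-\alpha}e^{-b}$. Hence $H_i=\Gamma(\alpha+1)q_i\psi_\alpha(r_i-\lambda)$, and so
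$$
w_i=\Gamma(\alpha)\,\pi_i(r;q).
$$
Summing over $i$ shows that $\mathbb Q$ is a probability measure. It follows that $\mathbb Q(I_1=i)=\pi_i(r;q)$. ∎

### A.3 Proof of Theorem 2

Every collection of total weight at most one has a random ranking, since an extra action can carry the unused weight.

**Step 1: An approximate Cauchy equation.** Let $t\ge9$, let $\psi(a),\psi(b)\ge t$, and let $h\ge0$. Set
$$
\phi_1=\frac{\psi(a-h)}{\psi(a)},\qquad \phi_2=\frac{\psi(b-h)}{\psi(b)}.
$$
We claim that
$$
\phi_1\ge\tfrac14\quad\Longrightarrow\quad|\phi_1-\phi_2|\le100\,t^{-1/2}. \tag{3}
$$

Let $B$ be the action $(1/(4\psi(a)),a)$, let $C$ be the action $(1/(4\psi(b)),b)$, and put $O=B+C$. Every menu of four such actions has $\lambda=0$. Put $\xi=(4-\phi_2)/\phi_1-2\in[1,14]$, and let $E$ be the action $(\xi/(4\psi(a)),a)$. Then $O+E+B$ has $\lambda=h$.

Let $\tilde\phi_1,\tilde\phi_2$ be the same two ratios with $h$ replaced by the $\lambda$ of $O+E+C$. The normalizations of the two menus read
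$$
(2+\xi)\phi_1+\phi_2=4=(1+\xi)\tilde\phi_1+2\tilde\phi_2 .
$$
With $N=\lceil t\rceil$, the collection in Lemma 1 has weight at most $(16+2N)/(4t)\le1$. Applying the lemma to both members of $O$ gives $|\phi_j-\tilde\phi_j|\le4\sqrt{2/t}$. Since
$$
\phi_1-\phi_2=(1+\xi)(\tilde\phi_1-\phi_1)+2(\tilde\phi_2-\phi_2)
$$
and $68\sqrt2<100$, claim (3) follows.

**Step 2: The upper bound on $d$.** Choose $a_0$ with $\psi(a_0)=400^2$, and $h_0$ with $\psi(a_0-h_0)=\psi(a_0)/2$. By (3),
$$
\tfrac14\le\psi(b-h_0)/\psi(b)\le\tfrac34\qquad\text{for }a_0\le b<f'(\infty). \tag{4}
$$
If $f'(\infty)$ were finite, this ratio would tend to zero as $b\uparrow f'(\infty)$. So $\psi$ is defined on all of $\mathbb R$.

By (4), the bound (3) applies to all $a,b\ge a_0$ and $h\in[0,h_0]$. Hence $\psi(b-h)/\psi(b)$ has a limit $\phi(h)\in[1/4,1]$ as $b\to\infty$. The limit is monotone, has $\phi(h_0)\le3/4$, and satisfies $\phi(h+h')=\phi(h)\phi(h')$ for $h+h'\le h_0$. Thus $\phi(h)=e^{-h/\beta}$ for some $\beta>0$.

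Let $\Lambda(u)=\log\psi(u)-u/\beta$. Sending $b\to\infty$ in (3) gives
$$
|\Lambda(a)-\Lambda(a-h)|\le400\,\psi(a)^{-1/2}\qquad(a\ge a_0,\ 0\le h\le h_0).
$$
By (4), $\psi$ grows by a factor of at least $4/3$ over each step of length $h_0$. Summing a geometric series shows that $\Lambda$ has a finite limit and that $\Lambda(u)-\Lambda(\infty)=O(\psi(u)^{-1/2})$. Taking $u=f'(t)$ gives
$$
f'(t)=\beta\log t+c_0+O(t^{-1/2}).
$$

**Step 3: Actions of zero weight.** Replacing $f'$ by $(f'-c_0)/\beta$ only rescales rewards, so assume $\beta=1$ and $c_0=0$. Define $\theta(w)=w\psi(-\log w)$, so that $\theta(0^+)=1$. With $\zeta=e^\lambda$, the action $(q,\log z)$ has probability $qz\,\theta(\zeta/z)/\zeta$.

Taking $q=A/z$ and $z\to\infty$ produces a *limit action of strength $A$*, which has weight zero and probability $A/\zeta$. The choice probabilities converge on every menu, and the laws of rankings of a finite set form a compact set. So a random ranking exists for any finite collection made of limit actions and ordinary actions of total weight below one.

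For an action $o\in\mathcal M$ and a collection $\mathcal J$ disjoint from $\mathcal M$, inclusion–exclusion gives the Block–Marschak inequality
$$
\sum_{\mathcal I\subseteq\mathcal J}(-1)^{|\mathcal I|}\pi_o(\mathcal M+\mathcal I)
=\mathbb P(o\text{ is first in }\mathcal M\text{ and follows all of }\mathcal J)\ge0. \tag{5}
$$
Let $\mathcal M$ consist of $o=(q,0)$ and a limit action of strength $A$. Let $\mathcal J$ consist of $n$ limit actions of strength $h$. Dividing (5) by $q$ and sending $q\to0$ shows that $A\mapsto\psi(-\log A)$ has alternating differences, so it is CM. In particular, $\psi$ is infinitely differentiable with $\psi'>0$. By the implicit function theorem, $\zeta$ depends smoothly on strengths and weights.

**Step 4: A convexity property.** Fix $q_0\in[0,1)$ and $z>0$. For $A>0$, let $\zeta(A,q)$ solve the normalization equation
$$
\zeta=A+q_0\theta(\zeta)+qz\,\theta(\zeta/z).
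$$
In (5), let $o$ be a limit action of strength $\delta$. Let the rest of $\mathcal M$ be a limit action of strength $A$ and, if $q_0>0$, the action $(q_0,0)$. Let $\mathcal J$ consist of $n$ limit actions of strength $h$ and $k$ copies of $(h,\log z)$. Divide by $\delta$ and let $\delta\to0$, then divide by $h^{n+k}$ and let $h\to0$. We obtain
$$
(-\partial_A)^n(-\partial_q)^k(1/\zeta)\ge0\qquad\text{at }q=0 .
$$

Put $T=z\theta(\zeta/z)$ and $L=-\partial_A(1/\zeta)>0$. Since $\partial_q\zeta=T\,\partial_A\zeta$, induction gives Lagrange's formula
$$
(-\partial_q)^k(1/\zeta)=(-\partial_A)^{k-1}(T^kL),\qquad k\ge1.
$$
From now on set $q=0$. We have shown that $L$ is CM and that $(-\partial_A)^j(T^kL)\ge0$ for $j\ge k-1$.

We show by induction on $k$ that $F=T^kL$ is CM. As $A\to\infty$, we have $T/\zeta=\psi(\log z-\log\zeta)\to0$ and $A/\zeta\to1$. So if $T^{k-1}L$ is CM, then $F=o(A)$. Suppose $(-1)^jF^{(j)}\ge0$ for some $j\ge2$. Then $F^{(j-1)}$ is monotone, and $F=o(A)$ forces its limit at infinity to be zero. Hence $(-1)^{j-1}F^{(j-1)}\ge0$. Descending in $j$ and using $F>0$ completes the induction.

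It follows that $\log T+k^{-1}\log L$ is nonincreasing and convex for every $k$. Letting $k\to\infty$, we conclude that $T$ is nonincreasing and convex in $A$.

**Step 5: The lower bound on $d$.** The case $q_0=0$, $z=1$ shows that $\theta$ is nonincreasing and convex. If $\theta\equiv1$, then $d\equiv0$. Otherwise $\theta<1$ everywhere, and
$$
\sigma=\lim_{w\downarrow0}\frac{1-\theta(w)}w\in(0,\infty].
$$

Suppose $\sigma<\infty$, and fix $q_0\in(0,1)$. As $z\to\infty$, the convex functions $T-z$ converge to $-\sigma\zeta(A,0)$. So $\zeta(\cdot,0)$ is concave and increasing. Its inverse $\zeta\mapsto\zeta-q_0\theta(\zeta)$ is then convex on its domain, which contains $(q_0,\infty)$. On that half-line, $\theta$ is concave, positive and nonincreasing, hence constant. Letting $q_0\downarrow0$ gives $\theta\equiv1$, a contradiction. Therefore $\sigma=\infty$.

For $t=\theta(w)/w$, we have $d(t)=-\log\theta(w)$. So $d$ is positive and nonincreasing, and $t\,d(t)\sim(1-\theta(w))/w\to\infty$.

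**Step 6: Attainment.** As $u\to\infty$,
$$
\Gamma(-\alpha)\psi_\alpha(u)=\frac{e^{\alpha u}}\alpha-\frac{e^{(\alpha-1)u}}{\alpha-1}+O(1).
$$
Inverting gives $\beta=1/\alpha$ and $d(t)\sim\{\alpha\Gamma(-\alpha)t\}^{-1/\alpha}/(\alpha-1)$. Take $\alpha=1/\gamma$. ∎

### A.4 Proof of Theorem 3

Gumbel shocks show that statement 3 implies statement 2, which implies statement 1. Now assume statement 1.

Fix an integer $m\ge1$ and a reward $a$ with $\psi(a)<1/2$. Let $B$ be one action with reward $a$. Let $C$ consist of $m$ actions with reward $b=f'(\psi(a)/m)$. Let $O=\{o\}$, where $\psi(r_o)=1-2\psi(a)$. The three menus in Lemma 1 all have $\lambda=0$. Letting $N\to\infty$ shows that $O+E+B$ and $O+E+C$ give $o$ the same probability, and hence have the same $\lambda$, for every $E$.

Fix $x\in(0,1)$ and put $h=a-f'(x)$. As $\psi(a)\uparrow1/2$, we have $r_o\to-\infty$ while $h$ stays bounded. So $\psi(r_o-h)+x<1$ once $\psi(a)$ is close enough to $1/2$. We can then choose one action $E$ such that $O+E+B$ has $\lambda=h$. Comparing the two normalizations gives $m\psi(b-h)=x$, that is,
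$$
f'(x)-f'(x/m)=a-b .
$$

One value of $a$ serves for any two values of $x$, so the left side is a function $\ell(m)$ of $m$ alone. It is strictly increasing and satisfies $\ell(mn)=\ell(m)+\ell(n)$. Comparing powers of $m$ with powers of two gives $\ell(m)=\beta\log m$ with $\beta>0$. The continuous function $f'(x)-\beta\log x$ thus takes equal values at any two points of $(0,1)$ with rational ratio, so it is constant. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Supporting lemmas

We use the Williams–Daly–Zachary theorem (McFadden, 1981; Anderson et al., 1992, Chapter 3) in the following form. Let $\pi:\mathbb R^K\to\Delta_K$ be smooth with symmetric Jacobian. Suppose it is invariant to adding a common constant to the rewards, and that $\pi_i\to1$ as $r_i\to\infty$. Then $\pi$ is generated by additive shocks if and only if
$$
(-1)^{k-1}\partial_{i_2}\cdots\partial_{i_k}\pi_{i_1}\ge0
\qquad\text{for all distinct }i_1,\dots,i_k,\quad 2\le k\le K. \tag{6}
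$$
For smooth $f$, the policy (1) meets these preliminary conditions.

**Lemma 2.** *Let $f$ be smooth. Put $y_i(x)=q_i\psi'(r_i+x)$, $S=\sum_{i=1}^Ky_i$ and $\mathcal D=S^{-1}\,d/dx$. The left side of (6) equals*
$$
\mathcal D^{k-2}\big[y_{i_1}\cdots y_{i_k}/S\big]\quad\text{at }x=-\lambda. \tag{7}
$$

*Proof.* Let $x(r,s)$ solve $\sum_iq_i\psi(r_i+x)=s$. Then $\partial_sx=1/S$ and $\partial_jx=-y_j/S$, which gives the case $k=2$. If a function $H$ of $x$ does not otherwise involve $r_j$, then $\partial_j(H/S)=-\partial_s(Hy_j/S)$. Indeed, both sides equal $\partial_j\partial_s$ of an antiderivative of $H$ evaluated at $x(r,s)$. Induct on $k$ and set $s=1$. ∎

**Lemma 3.** *Let $n\ge2$. If $F>0$ is infinitely differentiable on $(0,s_0)$, $F^{(n)}\ge0$, and $F(s)=o(s^{n-2})$ as $s\downarrow0$, then $F(s)/s^{n-1}$ is nondecreasing.*

*Proof.* Every derivative of order below $n$ is monotone near zero, so it has an extended limit there. By l'Hôpital's rule, the limits of orders $0,\dots,n-2$ are successively zero. If the nondecreasing function $F^{(n-1)}$ were negative anywhere, it would be negative near zero, and so would $F$. Hence $F^{(n-1)}\ge0$, and Taylor's formula gives
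$$
\frac{F(s)}{s^{n-1}}=\frac1{(n-2)!}\int_0^1(1-v)^{n-2}F^{(n-1)}(sv)\,dv .
$$
The right side is nondecreasing. ∎

#### A.5.2 The upper bound

Give action $K$ weight $1/s$ and reward $0$. Give every other action weight $\delta$ and reward $h$, where $h+f'(s)<f'(\infty)$. Divide (7) by $\delta^k$ and let $\delta\to0$. For $3\le k\le K-1$, this shows that
$$
F_k(s)=\psi'(h+f'(s))^k\,f''(s)\qquad\text{satisfies}\qquad F_k^{(k-2)}\ge0 .
$$
Taking $k=3$ and $h=0$ shows that $\psi'$ is nondecreasing. Hence $\psi'(-\infty)=0$.

We claim that $F_k(s)/s^{k-3}$ is nondecreasing. For $k=3$ this is the display above. If it holds for some $k<K-1$, then $F_{k+1}=\psi'(h+f'(s))F_k=o(s^{k-3})$. Lemma 3 with $n=k-1$ then gives the claim for $k+1$.

Now take $k=K-1$, and write $R=\psi''/\psi'$ and $R_0=\inf R\ge0$. Differentiate $\log(F_k(s)/s^{k-3})$ with respect to $x=f'(s)$. Since $h$ is arbitrary, we obtain
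$$
R(x)+(k-3)\frac{\psi'(x)}{\psi(x)}\le kR_0 .
$$
Equivalently, $(\psi^{k-2})''\le kR_0(\psi^{k-2})'$. Also $\psi''\ge R_0\psi'$. Integrating both inequalities from $-\infty$ gives
$$
R_0\le\frac{\psi'}\psi\le\frac{k}{k-2}R_0 .
$$
In particular $R_0>0$. Since $tf''(t)=\psi(x)/\psi'(x)$ at $x=f'(t)$, the bound follows.

#### A.5.3 Attainment

**Step 1: Reduction to exponential links.** Choose an infinitely differentiable $R_*:\mathbb R\to[1,c]$ that equals $1$ on $(-\infty,0]$ and $c$ on $[1,\infty)$. For $\delta>0$, define $\psi$ by $\psi(-\infty)=0$ and
$$
\psi'(u)=\exp\int_0^uR_*(\delta v)\,dv .
$$
Then $\psi'/\psi$ is a weighted average of values of $R_*$, with infimum $1$ and supremum $c$. It remains to verify (6) for small $\delta$. Relabel the indices in (6) as $1,\dots,k$.

Put $\omega_i=y_i/S$ and $R_i=y_i'/y_i$. By induction, (7) equals $y_1\cdots y_k/S^{k-1}$ times a polynomial in the $\omega_i$, the $R_i$, and the derivatives of the $R_i$. These derivatives are uniformly $O(\delta)$. By compactness, it suffices to prove that the polynomial is strictly positive when the derivatives vanish, for all $\omega\in\Delta_K$ and $R_i\in[1,c]$.

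In that case, put
$$
s(x)=\sum_{i=1}^K\frac{\omega_i}{R_i}e^{R_ix},\qquad T=\sum_{i=1}^kR_i,\qquad M=\max_{i\le K}R_i .
$$
The polynomial equals $T^{-1}(d/ds)^{k-1}e^{Tx}$ at $x=0$. The bound on $c$ implies
$$
T>(k-2)M. \tag{8}
$$
Indeed, $T\ge k>(k-2)c$ for $k\le K-1$, while $T\ge M+K-1>(K-2)M$ for $k=K$.

**Step 2: The case $K=4$.** Let $m$ and $V$ be the mean and variance of the $R_i$ under $\omega$. For $k=2,3,4$, the polynomial equals, respectively,
$$
1,\qquad T-m,\qquad (T-m)(T-2m)-V .
$$
All three are positive by (8) and the bound $V\le m(M-m)$.

**Step 3: The case $K\ge5$.** Here $c<2$, so $\gamma_i=1-R_i/M\in[0,1/2)$. Put $w=1/s$ and $v=se^{-Mx}$. As a function of $w>0$, $v$ solves
$$
v=\sum_i\frac{\omega_i}{R_i}(wv)^{\gamma_i}. \tag{9}
$$

We use the class of complete Bernstein functions (Schilling et al., 2012, Chapters 3, 6 and 7). It contains $1$ and $w$. It is closed under nonnegative linear combinations, finite pointwise limits, and the map $(v_1,v_2)\mapsto(v_1v_2)^\gamma$ for $0\le\gamma\le1/2$. Negative powers of its nonzero members are CM.

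For each $w$, the right side of (9) is a contraction in the variable $\log v$. Iterating from $v\equiv1$ therefore shows that $v$ is a complete Bernstein function.

Let $n=k-1$ and $\mu=T/M$, so that $\mu>n-1$ by (8). Then $e^{Tx}=s^{n-1}\phi(1/s)$, where $\phi(w)=w^{-(\mu-n+1)}v(w)^{-\mu}$ is CM and nonconstant. Hence
$$
\frac{d^n}{ds^n}\big[s^{n-1}\phi(1/s)\big]=s^{-n-1}(-1)^n\phi^{(n)}(1/s)>0,
$$
as required. ∎

### A.6 Proof of Theorem 5

Let $G$ be the distribution function of the shocks. The policy on two-action menus is smooth, so $\varepsilon_1-\varepsilon_2$ has a continuous density. Its characteristic function is nonnegative, and is therefore integrable. By Plancherel's theorem, $G$ has a density $g\in L_2$.

On a four-action menu, for $i\ne j$,
$$
J_{ij}:=-\partial_j\pi_i=\int g(x-r_i)\,g(x-r_j)\prod_{l\ne i,j}G(x-r_l)\,dx .
$$
The differentiation is justified by Fubini's theorem and continuity of translation in $L_2$. Lemma 2 also gives $J_{ij}=y_iy_j/S>0$. At $r=(h,h,0,0)$, we therefore have $J_{13}^2=J_{12}J_{34}$. This is equality in Cauchy–Schwarz, so for some $\kappa(h)>0$,
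$$
g(x-h)G(x)=\kappa(h)\,g(x)G(x-h)\quad\text{for almost every }x.
$$

Integrating the logarithmic derivatives from $x$ to infinity gives $G(x-h)=G(x)^{\kappa(h)}$ wherever both sides are positive. If $G$ had a finite left endpoint $x_0$, then letting $x\downarrow x_0+h$ with $h>0$ would contradict this identity. So $H=-\log G$ is finite and continuous, and $H(x-h)=\kappa(h)H(x)$ for all $x$ and $h$. Cauchy's equation gives $H(x)=Ce^{-x/\beta}$ with $C,\beta>0$. This is the Gumbel law, which generates a softmax. ∎

### A.7 Proof of Proposition 1

For $k=2$, expression (7) is positive. For $k=K=3$, it equals $y_1y_2y_3S^{-2}\sum_i(1-\omega_i)R_i$ in the notation of A.5.3. This is nonnegative because $\psi$ is convex. So (6) holds, and the model is an ARUM.

Now suppose the shocks are iid with distribution function $G$, and put $\bar G=1-G$. Two-action menus give $\mathbb P(\varepsilon_2-\varepsilon_1>x)\sim x^{-\kappa}$, so $G(-x)=O(x^{-\kappa})$ as $x\to\infty$.

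Fix $r_1\ne r_2$, with two-action probabilities $p_1\neq p_2$, and set $r_3=-x$. By (1), $\pi_3\sim x^{-\kappa}$. For each $\delta\in(0,1)$, independence gives
$$
\pi_3\le\bar G((1-\delta)x)+G(-\delta x-r_1)\,G(-\delta x-r_2).
$$
The last term is $O(x^{-2\kappa})$, so $\liminf x^\kappa\bar G(x)\ge1$.

For $i=1,2$, the probability that action $i$ loses when action 3 is added is
$$
\ell_i=p_i-\pi_i=\mathbb E[\bar G(x+r_i+\varepsilon_i);\ i\text{ is first in }\{1,2\}].
$$
Fatou's lemma gives $\liminf x^\kappa\ell_i\ge p_i$. Since $\ell_1+\ell_2=\pi_3\sim x^{-\kappa}$, it follows that $\ell_1/\ell_2\to p_1/p_2$. However, (1) and the identity $\psi'=\kappa\psi^{1+1/\kappa}$ give $\ell_1/\ell_2\to(p_1/p_2)^{1+1/\kappa}$. The two limits differ, which is a contradiction. ∎
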